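# The Entropy Threshold for Exact Noise Cancellation by Occam Filters

Claude

*Autonomous unpublished manuscript*

*Occam filters, random noise, rate-distortion theory*

An Occam filter compresses a noisy signal at a tolerance equal to the noise strength. Natarajan showed that, for bounded noise, the residual noise vanishes when the compressed size per sample does. We ask how much information a signal can carry and still be restored exactly. For stationary ergodic signals on a finite alphabet, with a given sample distribution and i.i.d. noise, we find the exact entropy threshold. Below it, some signal is restored by every rate-optimal compression algorithm. Above it, no signal is restored by any. We treat the power metric, for zero-mean noise of finite variance, and the amplitude metric, for noise that reaches both ends of its range. In the power metric the threshold is zero unless the noise is sub-Gaussian. For heavier tails we determine the least residual noise attainable on bounded signals at small rates, up to constant factors in the rate and the residual.

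## 1. Introduction

Natarajan (1994) asked whether the loss of a compression algorithm adds to the noise in its input or cancels it. He proved that if $n$ noisy samples compress to size $S_n$, the residual noise is at most of order $(S_n/n)^{1/2}$, broadly speaking. This promises complete cancellation only when the compressed size per sample tends to zero. We determine how far the promise can be extended when the compression is the best possible.

Think of the allowed loss as a budget. We would like the algorithm to spend all of it on discarding the noise, but the algorithm cares only about the size of its output. It may choose to describe a few conspicuous features of the noise, and spend the freed budget on discarding a stretch of the signal. Whether this exchange pays depends on two prices: the bits needed to describe a unit of noise power, and the bits saved by discarding a unit of signal power. The first price turns out to be $1/(2s^2)$, where $s^2$ is the sub-Gaussian variance proxy of the noise. For heavy tails it is zero, and some exchange always pays.

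Our main result is that this exchange determines the threshold. *At every entropy where the exchange is not forced, there is a signal for which every optimal compression algorithm cancels the noise exactly.* For these signals, Natarajan's bound holds with $S_n/n$ replaced by its excess over the entropy, and in the power metric the square root disappears as well.

Part 1 states the threshold and evaluates it in examples. One example has bounded noise for which the loss and the noise add. Part 2 contains the proofs, including a lower bound on the residual noise that holds for every bounded stationary ergodic signal.

Earlier exact analyses of compression as a filter match the metric to the noise. Donoho (2002) treats Gaussian and binary noise. Weissman and Ordentlich (2005) and Song, Özgür and Weissman (2025) use the log-likelihood of the noise as the metric. In these cases the filter behaves like a sample from the posterior. Zafari, Chen and Jalali (2025) give finite-sample upper bounds for Gaussian and Poisson noise. We keep Natarajan's setting, where the metric is fixed whatever the noise, and the posterior description is not available.

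Gray, Ornstein and Dobrushin (1980) and Kieffer (1981) construct stationary signals that a suitable decoder recovers without error at rates below channel capacity. Lapidoth (1996) studies nearest-neighbor decoding in non-Gaussian noise. There the decoder is tied to the sender's codebook, while a compression algorithm chooses its own. Closest to our construction, Schieler and Cuff (2014) show that a noisy word from one random codebook is best compressed either by ignoring the codebook or by naming the codeword first. Our Lemma 2 adapts their counting argument. Wang and Gündüz (2026) identify $1/(2s^2)$ as the zero-rate slope of the rate-distortion function of a Gaussian mixture, and Lemma 4(i) is the half of this fact that we need, for general noise.

# Part 1: Application

## 2. Preliminaries

A *signal* is a stationary ergodic process $(X_i)$ with values in $[-a,a]$. We write $p$ for the distribution of one sample and $f_n=(X_1,\dots,X_n)$. The signal is *discrete* if $p$ has finite support, and then $H$ denotes its entropy rate. All information is measured in nats.

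The noise $\nu^n$ consists of independent copies of a variable $\nu$, independent of the signal, and $\hat f_n=f_n+\nu^n$. We put
$$\langle x,y\rangle=\frac1n\sum_i x_iy_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \|x\|_1=\frac1n\sum_i|x_i| .$$

For each $n$, a *compression algorithm* maps $\hat f_n$ to a word of a prefix-free code, which decompresses to a sequence $g_n$. The expected length of the word, in nats, is $S_n$. Running time is unrestricted. There are two settings, and in each $\epsilon_n$ denotes the residual noise.

**The $L_2$ metric.** The noise has mean zero and variance $0<\sigma^2<\infty$. The algorithm guarantees $\|\hat f_n-g_n\|^2\le\sigma^2$, and $\epsilon_n=\mathbf E\|g_n-f_n\|^2$.

**The $L_\infty$ metric.** The noise lies in $[-b,b]$, and
$$\tau(\zeta)=\min\big\{\Pr\{\nu\ge b-\zeta\},\ \Pr\{\nu\le -b+\zeta\}\big\}$$
is positive for all $\zeta>0$. The algorithm keeps each sample of $g_n$ within $b$ of $\hat f_n$, and $\epsilon_n=\mathbf E\|g_n-f_n\|_1$.

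In the $L_2$ metric, the rate-distortion function of the noisy signal is
$$R(D)=\inf_n\ \frac1n\inf\big\{I(\hat f_n;U):\ \mathbf E\|\hat f_n-U\|^2\le D\big\}. \tag{1}$$
Let $r_p(D)$ be the term $n=1$, which depends only on $p$ and the noise. The infimum over $n$ is also a limit. Both functions are convex, non-increasing, and finite for $D>0$. Moreover $R(D)\le r_p(D)$ and $r_p(\sigma^2+a^2)=0$. We abbreviate $R=R(\sigma^2)$. In the $L_\infty$ metric, $R$ is defined by (1) with the constraint that every sample of $U$ be within $b$ of $\hat f_n$ almost surely.

Every algorithm has $S_n/n\ge R$. It is *optimal* for the signal if $S_n/n\to R$, and it *restores* the signal if $\epsilon_n\to0$.

Optimal algorithms exist. The source coding theorem for stationary ergodic sources, Gallager (1968, §9.8), supplies block codes with rate and mean distortion arbitrarily close to $R(D)$ and $D$, for $D>0$. In the $L_2$ metric, take $D$ just below $\sigma^2$ and code consecutive blocks in the best alignment. By the ergodic theorem the tolerance is met with probability tending to one. Otherwise quantize each sample separately, at expected cost $o(n)$. In the $L_\infty$ metric, use the distortion that counts the samples out of tolerance, and then list and correct those samples.

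For a discrete signal, in either metric,
$$R\le H\le S_n/n+\varphi(\epsilon_n), \tag{2}$$
where $\varphi$ depends only on the alphabet and $\varphi(\epsilon)\to0$ as $\epsilon\to0$. For the first inequality take $U=f_n$ in (1). For the second, round $g_n$ to the alphabet and apply Fano's inequality to each sample.

## 3. The Threshold

Let $s^2\in[\sigma^2,\infty]$ be the least number such that $\mathbf E e^{\theta\nu}\le e^{\theta^2s^2/2}$ for all $\theta\ne0$. The noise is *sub-Gaussian* if $s<\infty$. With $X$ distributed as $p$, define
$$C_2(p)=\min_{D\ge\sigma^2}\Big\{r_p(D)+\frac{D-\sigma^2}{2s^2}\Big\}, \tag{3}$$
$$C_\infty(p)=\inf\big\{I(X+\nu;U):\ |X+\nu-U|\le b\ \text{almost surely}\big\}. \tag{4}$$

Let $p$ have finite support, and let $C$ be the quantity for the metric in use. Theorems 1 and 3 say the following.

- For each $0\le h<C$, some signal with sample distribution $p$ and entropy rate $h$ is restored by every optimal algorithm.
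- No signal with sample distribution $p$ and entropy rate above $C$ is restored by any optimal algorithm.

The first statement cannot hold for all signals of small entropy. For instance, no filter restores a non-constant i.i.d. signal from Gaussian noise.

## 4. Examples

We will use the fact that adding independent noise cannot lower the $L_2$ rate-distortion function. Indeed, if $U$ is generated from $\hat f_n$, then $U-\nu^n$ reproduces $f_n$ with the same distortion, and $I(f_n;U-\nu^n)\le I(f_n;U\mid\nu^n)\le I(\hat f_n;U)$.

**Gaussian noise.** Here $s=\sigma$. Let $I=I(X;X+\nu)$. Shannon's lower bound gives $r_p(D)\ge I-\frac12\ln(D/\sigma^2)$, with equality at $D=\sigma^2$. Hence $C_2(p)=I$, the limit imposed by the channel itself.

**Sub-Gaussian noise.** Now $C_2(p)>0$ for every non-constant $p$, since $r_p$ is positive below the variance of $X+\nu$. Let $C^*$ be the supremum of $C_2(p)$ over finitely supported $p$ of variance at most $\sigma_X^2$, where $\sigma_X\ge s$. Then
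$$\frac12\ln\frac{\sigma_X^2}{s^2}\ \le\ C^*-\frac12\Big(1-\frac{\sigma^2}{s^2}\Big)\ \le\ \frac12\ln\frac{\sigma_X^2+\sigma^2}{s^2}. \tag{5}$$
For the upper bound, put $D=s^2$ in (3) and bound $r_p$ by the Gaussian rate-distortion function. For the lower bound, quantize a Gaussian variable of variance $\sigma_X^2$ to cell centroids, with mean square error $\eta^2$. This gives $r_p(D)\ge\ln\big(\sigma_X/(\sqrt D+\eta)\big)$, and we let $\eta\to0$.

Thus for strong signals the threshold falls short of the Gaussian channel capacity by $\frac12\big(\ln(s^2/\sigma^2)-1+\sigma^2/s^2\big)$. By contrast, the true capacity of the channel is at least the Gaussian capacity.

**Impulsive noise.** Let $\nu$ equal $b$ or $-b$ with probability $\sigma^2/(2b^2)$ each, and zero otherwise. Let the signal be a sequence of fair coin tosses with values $\pm a$, where $a>\sigma$. If $b>2a$, each signal sample can be read exactly from the noisy sample.

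As $b\to\infty$, the entropy of $\nu$ tends to zero, while $R$ stays bounded away from zero by the fact above. The Corollary to Theorem 2 then shows that every optimal algorithm leaves residual power approaching $2\sigma^2$. Although the noise is bounded and of zero mean, the loss and the noise add.

**Heavy tails.** If $s=\infty$, as for Laplace noise, then $C_2(p)=0$ for every $p$. No discrete signal of positive entropy is restored by an optimal algorithm. If $\Pr\{|\nu|>t\}$ is of order $t^{-\alpha}$ with $\alpha>2$, Section 8 shows that the least residual power at a small rate $R$ is $R^{(\alpha-2)/2+o(1)}$.

# Part 2: Theory

We first give a construction that serves both metrics. Concatenating the words of a fixed code would show only that the residual noise is small. To make it zero we use a category argument, a method familiar in ergodic theory from Burton and Rothstein (1977).

We often use the Donsker–Varadhan inequality: $I(Z;U)\ge\mathbf E\,G(Z,U)$ whenever $G$ is integrable and $\mathbf E\,e^{G(Z,u)}\le1$ for every fixed $u$.

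## 5. Constructing the Signals

Fix a finite alphabet $A\subset\mathbb R$. A *cost* is a Borel function $c(x,v,u)\in(-\infty,\infty]$ of a signal value $x\in A$, a noise value $v$ and an output $u\in\mathbb R$, with these properties.

- **(C1)** For all $x$ and $u$, we have $\mathbf E\,e^{-c(x,\nu,u)}\le1$, and $c(x,\nu,x)=0$ almost surely.
- **(C2)** The function $e^{-c}$ is upper semicontinuous in $u$ and tends to zero as $|u|\to\infty$. Also $c\ge-K(1+v^2)$ for some constant $K$.

The cost of a sequence is the sum of the costs of its samples. For a random $X\in A^n$, put $Z=(X,\nu^n)$ and
$$F(X)=\inf_U\big\{I(Z;U)+\mathbf E\,c(Z,U)\big\}, \tag{6}$$
where $U\in\mathbb R^n$ has any joint distribution with $Z$. We also write $F(P)$ when $X$ has distribution $P$. An integrable function $\psi(Z)$ is a *certificate* if $\mathbf E\,e^{\psi(Z)-c(Z,u)}\le1$ for all $u$. Part (i) of the next lemma is a form of the duality theorem of Csiszár (1974).

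**Lemma 1:**

(i) $F(X)$ is the maximum of $\mathbf E\psi$ over certificates.

(ii) $0\le F(X)\le H(X)$, and $F$ is concave and upper semicontinuous in the distribution of $X$.

(iii) For a concatenation, $F(X,X')\le F(X)+F(X')$, with equality if $X$ and $X'$ are independent.

**Proof:** (i) The Donsker–Varadhan inequality gives $F\ge\mathbf E\psi$ for every certificate.

Conversely, let $q$ be a probability measure on the one-point compactification of $\mathbb R^n$. Put $w_q(z)=\int e^{-c(z,u)}q(du)$, the integrand being zero at infinity. By (C2) and Fatou's lemma, $\mathbf E\ln w_q(Z)$ is bounded above and upper semicontinuous in $q$. It therefore has a maximizer $q$. The maximum is at least $-H(X)$, as the distribution of $X$ is a candidate. So $\psi=-\ln w_q$ is integrable.

Comparing $q$ with $(1-t)q+t\delta_u$ gives
$$\mathbf E\Big\{\frac1t\ln\Big(1+t\big(e^{\psi(Z)-c(Z,u)}-1\big)\Big)\Big\}\le0 .$$
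For $t\le1/2$ the integrand is at least $-2$. Letting $t\to0$, Fatou's lemma shows that $\psi$ is a certificate.

Finally, given $Z=z$, draw $U$ from $e^{\psi(z)-c(z,u)}q(du)$. Mutual information is at most the mean divergence of this conditional distribution from $q$. Hence $I(Z;U)\le\mathbf E\psi-\mathbf Ec$, and $F\le\mathbf E\psi$.

(ii) The two bounds follow from $\psi=0$ and $U=X$. For a fixed conditional distribution of $U$ given $Z$, the expression in (6) is
$$I(X;U)+\sum_xP(x)\Big(I(\nu^n;U\mid X=x)+\mathbf E\{c\mid X=x\}\Big).$$
We may restrict attention to conditional distributions for which every coefficient in the sum is finite, by setting $U=x$ for the offending $x$. The expression is then concave and continuous in $P$. An infimum of such functions is concave and upper semicontinuous.

(iii) Generating $U$ and $U'$ separately from the two parts gives the inequality. For independent parts, the sum of two certificates is a certificate. □

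**Lemma 2:** Let $P$ be a strictly positive distribution on $B=A^k$. Suppose $0<\gamma<F(P)$ for each of finitely many costs. Then there are distributions $\pi_m$ on $B^m$ whose $m$ marginals average to $P$, and such that for each cost
$$H(\pi_m)\le m\gamma+o(m),\qquad F(\pi_m)\ge m\gamma-o(m).$$

**Proof:** Draw $M=\lceil e^{m\gamma}\rceil$ words $x^1,\dots,x^M$ independently from $P^m$, and let $\pi'$ choose one of them uniformly. The events below have probability tending to one, so it suffices to treat one cost.

Consider the products $Q=Q_1\times\dots\times Q_m$ in which each $Q_i$ maps $B$ to $\{0,1/m,\dots,1\}$ and has sum at most $1+|B|/m$. There are at most $(m+1)^{m|B|}$ of them, each of total mass at most $e^{|B|}$. For a fixed $Q$, the terms of
$$W_Q=\sum_{j=1}^M\min\Big\{1,\ \frac{Q(x^j)}{M\,P^m(x^j)}\Big\}$$
are independent, lie in $[0,1]$, and have total mean at most $e^{|B|}$. Hence $\mathbf Ee^{W_Q}\le\exp(2e^{|B|})$. By Markov's inequality and a union bound, with probability tending to one,
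$$W_Q\le m^2 \tag{7}$$
for all these $Q$. By rounding upward, (7) then holds for every product of sub-probability vectors on $B$.

Let $\psi$ be an optimal certificate for $P$. For a word $x\in B^m$ and noise blocks $v_1,\dots,v_m$, let $T$ be the event that $\sum_i\psi(x_i,v_i)\ge\ln M$. Since $\mathbf E\psi>\gamma$, the probability of $T$ under $P^m$ tends to one. This is the mean of its probability under $\pi'$. So we can fix words for which (7) holds, $\Pr_{\pi'}\{T\}\to1$, and the average marginal $P'$ of $\pi'$ tends to $P$.

Given output blocks $u=(u_1,\dots,u_m)$, define
$$Q_i(y)=P(y)\,\mathbf E\,e^{\psi(y,\nu^k)-c(y,\nu^k,u_i)},\qquad y\in B.$$
These are sub-probability vectors, because $\psi$ is a certificate. For a fixed word $x^j$, consider the mean over the noise of $\mathbf 1_Te^{-c}$. It is at most $1$ by (C1). It is also at most $Q(x^j)/(MP^m(x^j))$, because $\mathbf 1_T\le e^{\sum\psi}/M$. By (7),
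$$\mathbf E_{\pi'}\{\mathbf 1_T\,e^{-c(Z,u)}\}\le m^2/M\quad\text{for all }u .$$
Together with (C1), this shows that $\mathbf 1_T\ln(M/m^2)-\ln2$ is a certificate for $\pi'$. Therefore $F(\pi')\ge m\gamma-o(m)$.

It remains to correct the marginals. Put $t=\min_yP(y)/P'(y)$, so that $t\le1$ and $t\to1$. Let $\pi_m$ consist of $t\pi'$, together with mass $P(y)-tP'(y)$ on the constant word $(y,\dots,y)$ for each $y\in B$. Its marginals average to $P$, and its entropy is at most $\ln(M+|B|)$. By Lemma 1(ii), $F(\pi_m)\ge tF(\pi')$. □

**Lemma 3:** Let $p$ have support $A$, and suppose $0\le h<F(p)$ for each of finitely many costs. Then there is a signal with sample distribution $p$ and entropy rate $h$ such that $F(f_n)\ge nh$ for every $n$ and each cost. In particular, every compression algorithm satisfies
$$S_n+\mathbf E\,c(f_n,\nu^n,g_n)\ge nh. \tag{8}$$

**Proof:** The stationary measures on $A^{\mathbb Z}$ form a compact metrizable convex set. On it the entropy rate $H(\mu)$ is upper semicontinuous. The ergodic measures are its extreme points, and so form a $G_\delta$ set. See Walters (1982).

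Let $\mu_n$ be the distribution of $n$ consecutive samples under $\mu$. By Lemma 1,
$$L(\mu)=\lim_nF(\mu_n)/n=\inf_nF(\mu_n)/n$$
exists, is concave and upper semicontinuous, and is at most $H(\mu)$. Let $\mathcal K$ be the set of stationary $\mu$ with $\mu_1=p$ and $L(\mu)\ge h$ for each cost. It is compact. It contains the product measure $p^{\mathbb Z}$, for which $L=F(p)>h$.

We claim that for any $\mu\in\mathcal K$, any $j$ and any $\eta\in(0,1)$, there is an ergodic $\mu''\in\mathcal K$ with $H(\mu'')<h+\eta$ and with $\mu''_j$ within $2\eta$ of $\mu_j$ in total variation.

Let $\mu'=(1-\eta)\mu+\eta p^{\mathbb Z}$. By concavity $L(\mu')>h$. Choose $h'\in(h,h+\eta)$ below $L(\mu')$ for each cost, and choose $k\ge j/\eta$. The distribution $P=\mu'_k$ is strictly positive and $F(P)>kh'$, so Lemma 2 applies with $\gamma=kh'$. Concatenate independent words drawn from $\pi_m$, and shift by a uniformly random amount in $\{0,\dots,mk-1\}$. The resulting measure $\mu''$ is stationary and ergodic.

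A window of length $j$ lies inside one block of length $k$ with probability at least $1-\eta$. Given this, its distribution is $\mu'_j$, since the marginals of $\pi_m$ average to $P$. This proves the total variation bound, and the case $j=1$ gives $\mu''_1=p$ exactly.

For each fixed shift, a window of length $n$ consists of at least $n/(mk)-2$ whole words and at most two partial words, all independent. Lemma 1 therefore gives
$$L(\mu'')\ge\frac{F(\pi_m)}{mk}\ge h'-o(1),\qquad\text{while}\qquad H(\mu'')=\frac{H(\pi_m)}{mk}\le h'+o(1).$$
Taking $m$ large proves the claim.

Thus each set $\{\mu\in\mathcal K:H(\mu)<h+1/i\}$ is open and dense in $\mathcal K$, and the ergodic measures form a dense $G_\delta$ in $\mathcal K$. By Baire's theorem some $\mu$ lies in all these sets. It satisfies $h\le L(\mu)\le H(\mu)\le h$, as required. Inequality (8) follows because $I(f_n,\nu^n;g_n)\le H(g_n)\le S_n$. □

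## 6. The $L_\infty$ Metric

In this section the noise lies in $[-b,b]$ and $\tau(\zeta)>0$ for all $\zeta>0$. Its mean need not be zero.

**Theorem 1:** Let $p$ have finite support.

(a) For each $0\le h<C_\infty(p)$ there are a signal with sample distribution $p$ and entropy rate $h$, and a constant $K$, such that for every compression algorithm and every $n$,
$$\epsilon_n\,\tau(\epsilon_n/4)\le K\,(S_n/n-h). \tag{9}$$
Every optimal algorithm restores this signal.

(b) If a signal has sample distribution $p$ and $H>C_\infty(p)$, then $\liminf\epsilon_n>0$ for every optimal algorithm.

**Proof:** Part (b) follows from (2), since $S_n/n\to R\le C_\infty(p)<H$.

For (a), choose $0<\kappa<\min\{1,C_\infty(p)-h\}$ and put
$$\omega(t)=\frac1{2b}\int_0^{\min\{t,2b\}}\tau(z/2)\,dz .$$
This function is continuous, is convex on $[0,2b]$, and satisfies $\omega(t)\le\tau(t/2)\le1$. Let $c(x,v,u)=-\kappa\,\omega(|u-x|)$ if $|x+v-u|\le b$, and $c=\infty$ otherwise.

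If $|u-x|=t>0$, then $|x+\nu-u|>b$ with probability at least $\tau(t/2)$. Hence
$$\mathbf Ee^{-c}\le e^{\tau(t/2)}\big(1-\tau(t/2)\big)\le1 .$$
The other requirements of a cost are immediate. Any $U$ of finite expected cost is feasible in (4), so $F(p)\ge C_\infty(p)-\kappa>h$.

Take the signal of Lemma 3. Each sample of $g_n$ is within $2b$ of $f_n$, so (8) and Jensen's inequality give $\kappa\,\omega(\epsilon_n)\le S_n/n-h$. Since $\omega(\epsilon)\ge\epsilon\,\tau(\epsilon/4)/(4b)$ on $[0,2b]$, we obtain (9) with $K=4b/\kappa$. For an optimal algorithm $S_n/n\to R\le h$, and so $\epsilon_n\to0$. □

## 7. The $L_2$ Metric

From now on the noise has mean zero and variance $\sigma^2$, and need not be bounded. For $0\le\delta\le\sigma^2$, let $\rho(\delta)$ be the rate-distortion function of the noise alone at distortion $\sigma^2-\delta$. This is the price of describing noise power $\delta$. The function $\rho$ is convex and $\rho(0)=0$, so $\rho(\delta)/\delta$ is non-decreasing. Rescaling the reproduction shows that for $\delta>0$,
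$$\rho(\delta)=\inf\big\{I(\nu;V):\ \mathbf EV^2=1,\ \mathbf E\,\nu V\ge\sqrt\delta\big\}. \tag{10}$$
The noise power that can be described at average price $\lambda>0$ is
$$\Phi(\lambda)=\sup\{\delta\in[0,\sigma^2]:\ \rho(\delta)\le\lambda\delta\}. \tag{11}$$

**Lemma 4:**

(i) If $\lambda>1/(2s^2)$, then $\Phi(\lambda)>0$.

(ii) $\Phi(\lambda)\le4\,\mathbf E\{\nu^2\,\mathbf 1(|\nu|>(8\lambda)^{-1/2})\}$. In particular $\Phi(\lambda)\to0$ as $\lambda\to0$.

(iii) Let $t>0$, and let $z>0$ be either $\Pr\{\nu>t\}$ or $\Pr\{\nu<-t\}$. If $\lambda t^2\ge\ln(e/z)$, then $\Phi(\lambda)\ge zt^2$.

**Proof:** (i) Since $1/(2\lambda)<s^2$, there is $\theta$ with $\mathbf Ee^{\theta\nu}>e^{\theta^2/(4\lambda)}$. Put $u=\theta/(2\lambda)$ and $G=e^{\lambda(\nu^2-(\nu-u)^2)}$, so that $1<\mathbf EG\le\infty$. By Fatou's lemma, $\mathbf E\ln(1-t+tG)>0$ for some small $t>0$.

Given $\nu$, let $U=u$ with probability $tG/(1-t+tG)$, and $U=0$ otherwise. Put $\delta=\sigma^2-\mathbf E(\nu-U)^2$. Bounding the mutual information by the mean divergence from $(1-t)\delta_0+t\delta_u$, we get
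$$I(\nu;U)\le\lambda\delta-\mathbf E\ln(1-t+tG)<\lambda\delta .$$
Hence $\delta>0$ and $\rho(\delta)\le\lambda\delta$.

(ii) Let $t=(8\lambda)^{-1/2}$, and let $W$ be $\nu\mathbf 1(|\nu|\le t)$ minus its mean. Hoeffding's lemma gives $\mathbf Ee^{\theta W}\le e^{\theta^2t^2/2}$. For $V$ as in (10), apply the Donsker–Varadhan inequality to $\theta WV-\theta^2t^2V^2/2$ and optimize over $\theta$. This gives $\mathbf E\,WV\le t\sqrt{2I(\nu;V)}$. Applying the Cauchy–Schwarz inequality to $\nu-W$, we obtain
$$\sqrt\delta\le t\sqrt{2\rho(\delta)}+\big(\mathbf E\{\nu^2\mathbf 1(|\nu|>t)\}\big)^{1/2}.$$
If $\rho(\delta)\le\lambda\delta$, the first term is at most $\sqrt\delta/2$, and the bound follows.

(iii) In (10), let $V$ be $\pm z^{-1/2}$ times the indicator of the tail event. Then $\mathbf E\,\nu V\ge t\sqrt z$ and $I(\nu;V)\le z\ln(e/z)\le\lambda zt^2$. □

We can now make the exchange of the Introduction precise. The signal in the next theorem need not be discrete.

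**Theorem 2:** Consider any signal. Let $D>\sigma^2$ satisfy $r_p(D)<R$, and put $\lambda=(R-r_p(D))/(D-\sigma^2)$. If $R>0$, the choice $D=\sigma^2+a^2$ is allowed and gives $\lambda=R/a^2$. For every compression algorithm, every $n$ and every $\delta\in(0,\sigma^2]$,
$$\sqrt{\epsilon_n}\ \ge\ \sqrt\delta-\sqrt{\frac{\rho(\delta)+S_n/n-R}{\lambda}}. \tag{12}$$
Consequently, for every optimal algorithm and every $\theta\in(0,1)$,
$$\liminf\epsilon_n\ \ge\ (1-\sqrt\theta)^2\,\Phi(\theta\lambda). \tag{13}$$

**Proof:** Since $R(\cdot)$ is convex and $R(D)\le r_p(D)$,
$$R(D')\ge R+\lambda(\sigma^2-D')\qquad\text{for }D'\le\sigma^2. \tag{14}$$

Let $e_n=\hat f_n-g_n$ be the loss. Let $V$ have any joint distribution with $\nu$ such that $\mathbf EV^2=1$, and generate $V^n$ from $\nu^n$ independently sample by sample. Put $t=\mathbf E\langle e_n,V^n\rangle$ and $U=g_n+tV^n$. Then
$$\mathbf E\|\hat f_n-U\|^2=\mathbf E\|e_n\|^2-t^2,$$
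$$I(\hat f_n;U)\le H(g_n)+I(\hat f_n;V^n)\le S_n+nI(\nu;V).$$
By (1) and (14),
$$\lambda\big(\sigma^2-\mathbf E\|e_n\|^2+t^2\big)\le I(\nu;V)+S_n/n-R. \tag{15}$$

Now $e_n=\nu^n-(g_n-f_n)$, so $t\ge\mathbf E\,\nu V-\sqrt{\epsilon_n}$ by the Cauchy–Schwarz inequality. Since $\mathbf E\|e_n\|^2\le\sigma^2$, inequality (12) follows from (15) and (10). For (13), apply (12) to each $\delta$ with $\rho(\delta)\le\theta\lambda\delta$. □

**Corollary:** Suppose that $R>0$ and the noise takes finitely many values. Put $\eta=a^2H(\nu)/R$. Then every optimal algorithm satisfies
$$\limsup|\epsilon_n-2\sigma^2|\le\eta+2\sigma\sqrt\eta .$$

**Proof:** Take $V=\nu/\sigma$ and $\lambda=R/a^2$ in (15). Both $\sigma^2-\mathbf E\|e_n\|^2$ and $t^2$ then lie between $0$ and $\eta+o(1)$. Also $\epsilon_n=\sigma^2+\mathbf E\|e_n\|^2-2\sigma t$. □

**Theorem 3:** Let $p$ have finite support.

(a) For each $0\le h<C_2(p)$ there are a signal with sample distribution $p$ and entropy rate $h$, and a constant $K$, such that for every compression algorithm and every $n$,
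$$\epsilon_n\le K\,(S_n/n-h). \tag{16}$$
Every optimal algorithm restores this signal. Moreover $R=h$, and $R(D)$ has a corner at $D=\sigma^2$.

(b) If a signal has sample distribution $p$ and $H>C_2(p)$, then $\liminf\epsilon_n>0$ for every optimal algorithm.

**Proof:** (a) Since $C_2(p)>0$, we have $s<\infty$. Choose $h'\in(h,C_2(p))$, and let
$$\beta=\sup_{D>\sigma^2}\frac{h'-r_p(D)}{D-\sigma^2}.$$
The quotient is continuous. It tends to $-\infty$ as $D\downarrow\sigma^2$, because $r_p(\sigma^2)\ge C_2(p)>h'$. It is positive and decreasing for $D\ge\sigma^2+a^2$. So the supremum is attained at some $D_0>\sigma^2$, and by (3), $0<\beta<1/(2s^2)$.

The convex function $r_p(D)+\beta(D-\sigma^2)$ has a local minimum at $D_0$, with value $h'$. Therefore
$$r_p(D)+\beta(D-\sigma^2)\ge h'\qquad\text{for all }D\ge0. \tag{17}$$

For small $\kappa>0$, put $\lambda=\beta+2\kappa$. Writing $d=u-x$, define
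$$c(x,v,u)=\lambda\big((v-d)^2-v^2\big)-\kappa d^2=(\lambda-\kappa)d^2-2\lambda dv .$$
Property (C2) holds because $\lambda>\kappa$. Also
$$\mathbf Ee^{-c}\le\exp\big((2\lambda^2s^2-\lambda+\kappa)d^2\big).$$
Since $2\beta^2s^2<\beta$, this is at most one when $\kappa$ is small, which gives (C1).

From $d^2\le2(v-d)^2+2v^2$ we get
$$c\ge\beta\big((x+v-u)^2-v^2\big)-4\kappa v^2 .$$
As $I(X,\nu;U)\ge I(X+\nu;U)$, inequality (17) yields $F(p)\ge h'-4\kappa\sigma^2$. This exceeds $h$ when $\kappa$ is small.

Apply Lemma 3 to the costs given by two different small values of $\kappa$. For either of them, (8) reads
$$S_n/n+\lambda\big(\mathbf E\|\hat f_n-g_n\|^2-\sigma^2\big)-\kappa\epsilon_n\ge h .$$
The middle term is not positive, so (16) holds with $K=1/\kappa$. For an optimal algorithm $S_n/n\to R\le h$, and so $\epsilon_n\to0$.

Finally, apply $F(f_n)\ge nh$ to any $U$ generated from $\hat f_n$. This gives $R(D)\ge h-\lambda(D-\sigma^2)$ for all $D$, and in particular $R=h$. Thus $R(D)$ has two different supporting lines at $\sigma^2$.

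(b) If $R\le C_2(p)$, then $R<H$ and (2) applies. If $R>C_2(p)$, there is $D\ge\sigma^2$ with
$$R>r_p(D)+\frac{D-\sigma^2}{2s^2}.$$
Here $D\ne\sigma^2$, because $R\le r_p(\sigma^2)$. So Theorem 2 applies with $\lambda>1/(2s^2)$. Choose $\theta<1$ with $\theta\lambda>1/(2s^2)$, and use (13) and Lemma 4(i). □

**Remark 1:** Natarajan estimates the noise strength from the knee of the rate-distortion plot. For the signals of Theorem 3(a), the plot has a true corner at exactly the noise strength.

**Remark 2:** The case $R>C_2(p)$ of the last proof does not use a finite alphabet. So $C_2(p)$ also limits the compressed size per sample at which an optimal algorithm can restore any bounded signal.

## 8. Heavy-Tailed Noise

When $s=\infty$, optimal algorithms leave some noise at every positive rate. We now find how little they can leave.

**Theorem 4:** Fix $a>0$ and any noise of mean zero and finite positive variance.

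(a) For every signal with $R>0$, every optimal algorithm satisfies
$$\liminf\epsilon_n\ge\tfrac14\,\Phi\big(R/(4a^2)\big).$$

(b) For every sufficiently small $h>0$, there is a signal with values $\pm a$ and $h/2\le R\le h$ for which every optimal algorithm satisfies
$$\limsup\epsilon_n\le4\,\Phi\big(16R/a^2\big).$$

**Proof:** Part (a) is (13) with $\theta=1/4$ and $\lambda=R/a^2$.

For (b), let $h\le1/4$, let $p$ be uniform on $\pm a$, and take the cost $c=\kappa(u-x)^2$ with $\kappa=2h/a^2$. The constant $\psi=\kappa a^2$ is a certificate, since $2\kappa a^2\le1$ and therefore
$$\mathbf Ee^{\psi-c}=e^{-\kappa u^2}\cosh(2\kappa au)\le e^{-\kappa u^2+2\kappa^2a^2u^2}\le1 .$$
So $F(p)\ge2h$, and Lemma 3 supplies a signal of entropy rate $h$.

In (6), let $U$ have the same joint distribution with $f_n$ as $g_n$ does, with $(f_n,U)$ independent of the noise. This gives
$$I(f_n;g_n)\ge n(h-\kappa\epsilon_n). \tag{18}$$

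Put $d_n=g_n-f_n$. The guarantee $\|\nu^n-d_n\|^2\le\sigma^2$ implies $2\mathbf E\langle\nu^n,d_n\rangle\ge\epsilon_n$. Hence $\mathbf E\|\nu^n-d_n/2\|^2\le\sigma^2-\epsilon_n/4$. Since the noise is i.i.d. and independent of the signal,
$$I(\nu^n;g_n\mid f_n)\ge I(\nu^n;d_n)\ge n\rho(\epsilon_n/4). \tag{19}$$
The left sides of (18) and (19) add to at most $S_n$. Thus
$$\rho(\epsilon_n/4)\le\kappa\epsilon_n+S_n/n-h. \tag{20}$$

For an optimal algorithm, $S_n/n\to R\le h$. Let $\bar\epsilon=\limsup\epsilon_n$, and suppose $0<\delta<\bar\epsilon/4$. Along a subsequence on which $\epsilon_n\to\bar\epsilon$, inequality (20) gives
$$\frac{\rho(\delta)}{\delta}\le\frac{\rho(\epsilon_n/4)}{\epsilon_n/4}\le4\kappa+o(1).$$
Hence $\bar\epsilon\le4\Phi(8h/a^2)$. By Lemma 4(ii), this is at most $a^2/4$ when $h$ is small. Then (18) gives $R\ge h-\kappa\bar\epsilon\ge h/2$, and the stated bound follows. □

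**Corollary:** Suppose that for large $t$, $\Pr\{|\nu|>t\}$ lies between two positive multiples of $t^{-\alpha}$, where $\alpha>2$. There are positive constants $K_1,K_2$, depending on $a$ and the noise, with the following property. For every signal with sufficiently small $R>0$ and every optimal algorithm,
$$\liminf\epsilon_n\ge K_1\big(R/\ln(1/R)\big)^{(\alpha-2)/2}.$$
For the signals of Theorem 4(b) and every optimal algorithm, $\limsup\epsilon_n\le K_2R^{(\alpha-2)/2}$.

**Proof:** Lemma 4(ii) gives $\Phi(\lambda)=O(\lambda^{(\alpha-2)/2})$. For small $\lambda$, Lemma 4(iii) applies to the heavier tail with $t^2=\alpha\lambda^{-1}\ln(1/\lambda)$. It bounds $\Phi(\lambda)$ below by a multiple of $t^{2-\alpha}$. Substitute these estimates in Theorem 4. □

**Remark 3:** Natarajan notes that his bounded range assumption can be dropped when the empirical mean and variance of the noise converge exponentially fast. The Corollary shows that finite variance alone is not enough. For $2<\alpha<3$, a bound $\epsilon_n\le K(S_n/n)^{1/2}$ fails, for large $n$, for *every* signal of sufficiently small positive rate and *every* optimal algorithm.

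## 9. Conclusion

We determined the entropy up to which an Occam filter with optimal compression can restore a discrete stationary ergodic signal, in both of Natarajan's metrics. For suitable signals below the threshold, the residual noise is governed by the excess of the compressed size over the entropy. Above the threshold, optimal compression always leaves noise. Our signals are obtained by an existence argument, and we do not decide what happens at the threshold itself.

In the power metric, the noise strength tells the designer where to set the tolerance, but it does not tell whether the best compression will cancel the noise. That also depends on the most compressible part of the noise, which $s^2$ measures.
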